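\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\dd{\delta}
\def\ph{\varphi}
\def\ox{\bar x}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\hN{\widehat N}
\def\h{\hfill$\triangle$\medskip}
\def\pf{\noindent{\bf Proof.} }

\begin{document}
\begin{center}
{\bf OPTIMALITY CONDITIONS FOR THE GENERALIZED HERON PROBLEM\\ WITHOUT WELL-POSEDNESS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The generalized Heron problem asks for a point of a closed subset of a Banach space that minimizes the sum of the minimal times, or distances, to $n$ closed targets. Mordukhovich, Nam and Salinas obtained a necessary optimality condition for it by assuming that the minimal time functions are well posed. We prove a stronger condition in every Asplund space, assuming only that projections exist at the solution. We then show that optimality itself forces their existence, for arbitrary closed targets not containing the solution, if the dynamics is nearly uniformly smooth and Kadec--Klee and the constraint has compact normals. This covers finitely many regular smooth constraints in $L^q$, $1<q<\infty$. Converse results characterize the convex constraints in such spaces, and the closed constraints in Hilbert spaces, for which well-posedness can be dropped. They also characterize the Banach spaces in which the underlying compactness is uniform over the targets.}

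\section{Introduction and Problem Formulation}

This paper concerns the {\em generalized Heron problem} of Mordukhovich, Nam and Salinas \cite{mns}. Throughout, $X$ is a real Banach space, the constraint $\Omega$ and the targets $\Omega_1,\ldots,\Omega_n$, $n\ge2$, are nonempty closed subsets of $X$, and the dynamics $F\subset X$ is closed, bounded and convex with $0\in{\rm int}\,F$. The problem reads
\begin{equation}\label{H}
\mbox{minimize }\;T(x):=\sum_{i=1}^nT_i(x)\;\mbox{ subject to }\;x\in\Omega,
\end{equation}
where $T_i(x):=\inf\{t\ge0\mid\Omega_i\cap(x+tF)\ne\emptyset\}$. Taking for $F$ the closed unit ball $\B$ gives the {\em distance version}
\begin{equation}\label{D}
\mbox{minimize }\;D(x):=\sum_{i=1}^nd(x;\Omega_i)\;\mbox{ subject to }\;x\in\Omega.
\end{equation}

Let $\rho_F$ be the Minkowski gauge of $F$, let $N$ be the limiting normal cone, and let $\Pi_i(x):=\Omega_i\cap(x+T_i(x)F)$ be the set of projections of $x$ to $\Omega_i$. The main nonconvex result of \cite{mns}, Theorem~3.2(i), says that a local optimal solution $\ox$ to \eqref{H} satisfies
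\begin{equation}\label{old}
0\in\sum_{i=1}^nA_i(\ox)+N(\ox;\Omega),\qquad
A_i(\ox):=\bigcup_{\omega\in\Pi_i(\ox)}\big[-\partial\rho_F(\omega-\ox)\big]\cap N(\omega;\Omega_i),
\end{equation}
if $X$ is Asplund and each $T_i$ with $\ox\notin\Omega_i$ is {\em well posed} at $\ox$. The last assumption means that every sequence $x_k\to\ox$ admits projections $\omega_k\in\Pi_i(x_k)$ with a convergent subsequence. It is restrictive in infinite dimensions, where a closed set may have no nearest point to a given point even in $\ell^2$. Note that \eqref{old} fails as soon as one of the sets $\Pi_i(\ox)$ is empty.

The same assumption appears in the unconstrained result \cite[Theorem~4.2]{mn}. For \eqref{D} in Hilbert spaces, \cite[Theorem~3.3]{mns} weakens it to $\Pi_i(\ox)\ne\emptyset$ and obtains a condition for every choice of projections. Later work such as \cite{cl,jkmr} treats convex data. The recent papers of Hieu and Cuong \cite{hc1,hc2} give complete dual characterizations for unconstrained problems with convex targets in normed spaces and refer to \cite{mn} for the nonconvex case.

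Our first step is to extend the condition for every choice of projections to all Asplund spaces and all dynamics. The main step is to {\em prove} that the projections exist, under assumptions that do not involve the targets lying away from $\ox$. We then determine to what extent these assumptions are necessary.

The closest existence results come from approximation theory. By the theorems of Lau \cite{lau} and Konyagin \cite{kon}, nearest points to every closed set exist at a generic point exactly when $X$ is reflexive with a Kadec--Klee norm. Borwein and Fitzpatrick \cite{bf} showed that they then exist wherever the distance function has a regular subgradient. This suffices for an unconstrained solution outside the targets if the norm is also uniformly smooth. With a constraint or a nonsmooth gauge, however, the functions $T_i$ need not have regular subgradients at $\ox$: take $\Omega=\R\times\{0\}$ and $\Omega_i=\{(0,\pm1)\}$ in the Euclidean plane. We argue instead by freezing approximate projections to all the targets but one. The multiplier of the remaining target is then confined to an almost compact set, and this compactness passes to its approximate projections.

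Section~2 collects the tools. Section~3 contains the optimality conditions, including a generic result for arbitrary constraints without smoothness of the dynamics. Section~4 contains the converse theorems.

\section{Tools of Variational Analysis and Banach Space Geometry}

We follow the notation of \cite{mor}; $\B^*$ is the dual unit ball. The {\em regular normal cone} to a closed set $Q$ at $x\in Q$ is
$$
\hN(x;Q):=\big\{x^*\in X^*\;\big|\;\la x^*,z-x\ra\le o(\|z-x\|)\mbox{ for }z\in Q\big\}.
$$
In an Asplund space, $N(x;Q)$ consists of the weak$^*$ limits of sequences $x_k^*\in\hN(x_k;Q)$ with $x_k\to x$. Reflexive spaces and finite products of Asplund spaces are Asplund. In an Asplund space, $\B^*$ is weak$^*$ sequentially compact, and the regular (Fr\'echet) subdifferential $\widehat\partial$ of a Lipschitz function is nonempty on a dense set. We use the following case of \cite[Lemma~2.32]{mor}.

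\begin{Theorem}\label{fuzzy}{\bf (fuzzy Fermat rule).} Let $\zeta$ be a local minimizer of a convex Lipschitz function $\psi$ on a closed subset $\Theta$ of an Asplund space. For every $\ve>0$ there are points $z'$ and $z\in\Theta$ within distance $\ve$ of $\zeta$ such that $0\in\partial\psi(z')+\hN(z;\Theta)+\ve\B^*$.
\end{Theorem}

To simplify signs, put $p(u):=\rho_F(-u)$ and $C^*:=\{x^*\mid\la x^*,u\ra\le p(u)\mbox{ for all }u\}$. Then
$$
T_i(x)=\inf_{w\in\Omega_i}p(x-w),\qquad
-\partial\rho_F(-u)=\partial p(u)=\{x^*\in C^*\mid\la x^*,u\ra=p(u)\}.
$$
Fix $M\ge1$ with $\|u\|/M\le p(u)\le M\|u\|$. Thus $p$ is $M$-Lipschitz and $C^*\subset M\B^*$. The {\em approximate projections} form the sets
$$
\Pi_i^\ve(x):=\{w\in\Omega_i\mid p(x-w)\le T_i(x)+\ve\}.
$$
The target $\Omega_i$ is {\em approximatively compact} at $x$ if every sequence $w_k\in\Omega_i$ with $p(x-w_k)\to T_i(x)$ has a convergent subsequence. In that case $\Pi_i(x)$ is nonempty and compact.

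For a bounded set $E$, the {\em Hausdorff measure of noncompactness} $\chi(E)$ is the infimum of those $s>0$ for which finitely many balls of radius $s$ cover $E$. It is monotone, absolutely homogeneous, and subadditive under Minkowski sums, and $\chi(E\cup E')=\max\{\chi(E),\chi(E')\}$. If $\chi(E)>\eta$, then $E$ contains an $\eta$-separated sequence. If bounded sets $E_\dd$ shrink as $\dd\downarrow0$, then $\chi(E_\dd)\to0$ if and only if every sequence $e_k\in E_{\dd_k}$ with $\dd_k\to0$ has a norm convergent subsequence. We use these elementary facts freely.

The geometry of $F$ enters through the slices of $-F$ and $C^*$. For $\dd>0$ set
\begin{align*}
\kappa(\dd)&:=\sup_{x^*\in C^*}\chi\{u\mid p(u)\le1,\ \la x^*,u\ra\ge1-\dd\},\\
\kappa^*(\dd)&:=\sup_{p(u)\le1}\chi\{x^*\in C^*\mid\la x^*,u\ra\ge1-\dd\}.
\end{align*}
We call $F$
\begin{itemize}
\item {\em Kadec--Klee} if $u_k\to u$ weakly and $p(u_k)\to p(u)$ imply $\|u_k-u\|\to0$;
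\item {\em nearly uniformly convex} if $\kappa(\dd)\to0$ as $\dd\downarrow0$;
\item {\em nearly uniformly smooth} if $X$ is reflexive and $\kappa^*(\dd)\to0$ as $\dd\downarrow0$.
\end{itemize}
For $F=\B$ we attribute these properties to $X$; the last two are slice formulations of the notions studied by Huff \cite{huff} and Prus \cite{prus}. All three hold for every $F$ in finite dimensions, in all spaces that are uniformly convex and uniformly smooth, and in $\ell^2$-sums of finite-dimensional normed spaces. In particular, they require neither smoothness nor strict convexity.

Finally, for a closed set $Q\ni\ox$ put
$$
\nu_Q(\dd):=\chi\Big(\bigcup\big\{\hN(x;Q)\cap\B^*\;\big|\;x\in Q,\ \|x-\ox\|\le\dd\big\}\Big).
$$
We say that $Q$ {\em has compact normals} at $\ox$ if $\nu_Q(\dd)\to0$ as $\dd\downarrow0$. This is clear if $\ox\in{\rm int}\,Q$ or $\dim X<\infty$. It also holds for the usual finite constraint systems.

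\begin{Proposition}\label{cn}{\bf (constraint systems with compact normals).} Let $Q=g^{-1}(K)\ni\ox$, where $g\colon X\to\R^m$ is $C^1$ and $K$ is closed. Suppose that $d(x;Q)\le c\,d(g(x);K)$ for some $c>0$ and all $x$ near $\ox$. Then $Q$ has compact normals at $\ox$.
\end{Proposition}
\pf Let $x\in Q$ be near $\ox$ and let $x^*\in\hN(x;Q)\cap\B^*$. This set equals $\widehat\partial d(x;Q)$ by \cite[Corollary~1.96]{mor}, so
$$
\la x^*,v\ra\le\liminf_{t\downarrow0}t^{-1}d(x+tv;Q)\le c\|\nabla g(x)v\|\quad\mbox{for all }v\in X.
$$
By the Hahn--Banach theorem, $x^*=\nabla g(x)^*\lambda$ with $\|\lambda\|\le c$. Hence $x^*$ lies within $c\|\nabla g(x)-\nabla g(\ox)\|$ of the compact set $\{\nabla g(\ox)^*\lambda\mid\|\lambda\|\le c\}$. \h

As is well known, this error bound holds for finitely many $C^1$ equalities and inequalities under the Mangasarian--Fromovitz constraint qualification.

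\section{Optimality Conditions without Well-Posedness}

In this section $\ox\in\Omega$ minimizes $T$ on $\Omega\cap(\ox+r\B)$ for some $r>0$. Put $\Omega_0:=\Omega$ and $t_i:=T_i(\ox)$, and split $\{1,\ldots,n\}$ into
$$
I:=\{i\mid\ox\in\Omega_i\}\quad\mbox{and}\quad J:=\{i\mid\ox\notin\Omega_i\}=\{i\mid t_i>0\}.
$$
We first attach multipliers to approximate projections. The lemma is a variant for gauges of the separation theorem of Zheng and Ng \cite{zn}, see also \cite{ck}, and is proved by the same standard method.

\begin{Lemma}\label{mult}{\bf (multipliers for approximate projections).} Let $X$ be Asplund and $0<\ve<r$. Let $w_i\in\Omega_i$ satisfy $\sum_{i=1}^np(\ox-w_i)\le T(\ox)+\ve^2$, and put $w_0:=\ox$. Then there are $z_i\in\Omega_i$, $y_i^*\in\hN(z_i;\Omega_i)$ and $x_i^*\in X^*$ such that $x_0^*+\cdots+x_n^*=0$ and
\begin{align}
&\|z_i-w_i\|\le2\ve,\quad\|x_i^*-y_i^*\|\le2\ve&&(i=0,\ldots,n),\label{m1}\\
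&x_i^*\in C^*,\quad\la x_i^*,\ox-w_i\ra\ge p(\ox-w_i)-8M\ve&&(i=1,\ldots,n).\label{m2}
\end{align}
\end{Lemma}
\pf Give $X^{n+1}$ the maximum norm and put
$$
\Theta:=\Omega_0\times\cdots\times\Omega_n,\qquad\Phi(z):=\sum_{i=1}^np(z_0-z_i).
$$
On the closed set $\{z\in\Theta\mid\|z_0-\ox\|\le r\}$ we have $\Phi\ge T(\ox)\ge\Phi(w)-\ve^2$. Ekeland's principle gives a point $\zeta$ with $\|\zeta-w\|\le\ve$ that minimizes $\psi:=\Phi+\ve\|\cdot-\zeta\|$ on this set. Since $\ve<r$, it is a local minimizer of $\psi$ on $\Theta$. By Theorem~\ref{fuzzy} and the convex sum rule, there are $z'$ and $z\in\Theta$ within $2\ve$ of $w$ such that
$$
0\in\partial\Phi(z')+\prod_{i=0}^n\hN(z_i;\Omega_i)+2\ve\B^*.
$$
Each element of $\partial\Phi(z')$ has the form $-(x_0^*,\ldots,x_n^*)$, where $x_i^*\in\partial p(z_0'-z_i')$ for $i\ge1$ and $x_0^*=-\sum_{i\ge1}x_i^*$. This gives \eqref{m1}. The vectors $z_0'-z_i'$ and $\ox-w_i$ differ by at most $4\ve$, and the $M$-Lipschitz functions $x_i^*$ and $p$ agree at the first of them. This gives \eqref{m2}. \h

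We come to the main result. Well-posedness implies $\Pi_i(\ox)\ne\emptyset$, so assertion (i) already contains \cite[Theorem~3.2(i)]{mns}.

\begin{Theorem}\label{main}{\bf (optimality conditions and existence of projections).} Let $\ox$ be a local optimal solution to \eqref{H}.

{\bf (i)} If $X$ is Asplund, then for every choice of $\omega_i\in\Pi_i(\ox)$, $i=1,\ldots,n$,
\begin{equation}\label{new}
0\in\sum_{i=1}^n\Big(\big[-\partial\rho_F(\omega_i-\ox)\big]\cap N(\omega_i;\Omega_i)\Big)+N(\ox;\Omega).
\end{equation}

{\bf (ii)} Let $F$ be nearly uniformly smooth and Kadec--Klee. Suppose that $\Omega$ and the targets containing $\ox$, if any, have compact normals at $\ox$. Then every target is approximatively compact at $\ox$. Consequently all the sets $\Pi_i(\ox)$ are nonempty and compact, and both \eqref{new} and \eqref{old} hold.
\end{Theorem}
\pf For (i), apply Lemma~\ref{mult} with $w_i=\omega_i$ and $\ve=\ve_k\downarrow0$. The resulting multipliers $x_{ik}^*$ are bounded. Along a subsequence they converge weak$^*$ to functionals $x_0^*,\ldots,x_n^*$ with zero sum. By \eqref{m1}, $x_0^*\in N(\ox;\Omega)$ and $x_i^*\in N(\omega_i;\Omega_i)$ for $i\ge1$. By \eqref{m2}, $x_i^*\in\partial p(\ox-\omega_i)$. This is \eqref{new}.

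For (ii), only an index $i\in J$ needs attention. Fix it, and fix $\ve\in(0,r)$.

{\em Step 1: the multipliers of $\Omega_i$ form an almost compact set.} Put $w_j:=\ox$ for $j\in I$, and fix $w_j\in\Pi_j^{\ve^2/n}(\ox)$ for $j\in J\setminus\{i\}$. For each $w\in\Pi_i^{\ve^2/n}(\ox)$, Lemma~\ref{mult} with $w_i=w$ provides multipliers $x_0^*(w),\ldots,x_n^*(w)$. Let $E_j$ be the set of all $x_j^*(w)$ as $w$ varies.

Let $j\in J\setminus\{i\}$. The vector $u_j:=(\ox-w_j)/p(\ox-w_j)$ does not depend on $w$, and \eqref{m2} gives $\la x_j^*(w),u_j\ra\ge1-8M\ve/t_j$. Thus $E_j$ lies in a single slice of $C^*$, and
$$
\chi(E_j)\le\kappa^*(8M\ve/t_j).
$$
Let $j\in I\cup\{0\}$. By \eqref{m1}, $x_j^*(w)$ is within $2\ve$ of a regular normal to $\Omega_j$ that has norm at most $nM+2\ve$ and is taken at a point of $\ox+2\ve\B$. Hence
$$
\chi(E_j)\le(nM+2\ve)\nu_{\Omega_j}(2\ve)+2\ve.
$$
The multipliers sum to zero, so $E_i\subset-\sum_{j\ne i}E_j$ and
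$$
\chi(E_i)\le\theta(\ve):=\sum_{j\in J}\kappa^*(8M\ve/t_j)+\sum_{j\in I\cup\{0\}}\big[(nM+2\ve)\nu_{\Omega_j}(2\ve)+2\ve\big].
$$
Here $\theta(\ve)>0$, and our assumptions give $\theta(\ve)\to0$ as $\ve\downarrow0$.

{\em Step 2: finitely many slices contain all approximate projection directions.} Choose a finite $3\theta(\ve)$-net $L_\ve$ of $E_i$ with $L_\ve\subset E_i\subset C^*$. For $w\in\Omega_i$ put $u(w):=(\ox-w)/p(\ox-w)$, so that $\|u(w)\|\le M$. Replacing $x_i^*(w)$ in \eqref{m2} by a nearest element of $L_\ve$ yields
\begin{equation}\label{net}
\max_{e^*\in L_\ve}\la e^*,u(w)\ra\ge1-\gamma(\ve)\quad\mbox{for all }w\in\Pi_i^{\ve^2/n}(\ox),
\end{equation}
where $\gamma(\ve):=8M\ve/t_i+3M\theta(\ve)\to0$ as $\ve\downarrow0$.

{\em Step 3: convergence.} Let $v_k\in\Omega_i$ and $p(\ox-v_k)\to t_i$. By reflexivity we may assume that $u(v_k)\to u$ weakly, and then $p(u)\le1$. For each $\ve\in(0,r)$, inequality \eqref{net} applies to $v_k$ for all large $k$. Since $L_\ve$ is finite, one $e^*\in L_\ve$ attains the maximum for infinitely many $k$. Therefore
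$$
p(u)\ge\la e^*,u\ra\ge1-\gamma(\ve).
$$
Letting $\ve\downarrow0$ gives $p(u)=1$. The Kadec--Klee property yields $u(v_k)\to u$ in norm, and so $v_k\to\ox-t_iu$. The remaining claims follow from (i). \h

The proof is quantitative. Each $w\in\Pi_i^{\ve^2/n}(\ox)$ lies within $M\ve^2/n$ of $\ox-t_iu(w)$, so \eqref{net} gives
\begin{equation}\label{quant}
\chi\big(\Pi_i^{\ve^2/n}(\ox)\big)\le t_i\,\kappa\big(\gamma(\ve)\big)+M\ve^2/n\qquad(i\in J,\ 0<\ve<r).
\end{equation}
The right-hand side depends on the targets $\Omega_j$, $j\in J$, only through the numbers $t_j$.

The next corollary applies to Hilbert spaces and to $L^q$, $1<q<\infty$. In the Hilbert case, its last assertion is \cite[Proposition~3.4]{mns} with the existence assumption removed.

\begin{Corollary}{\bf (smooth constraints and arbitrary targets).} Let $X$ be uniformly convex and uniformly smooth, and let $\ox\notin\bigcup_{i=1}^n\Omega_i$ be a local optimal solution to \eqref{D}. Suppose that $\Omega=X$, or that $\Omega$ is given by finitely many $C^1$ equalities and inequalities satisfying the Mangasarian--Fromovitz condition at $\ox$. Then $\ox$ has a nearest point in each target, and all choices $\omega_i\in\Pi_i(\ox)$ satisfy
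$$
-\sum_{i=1}^n\nabla\|\cdot\|(\ox-\omega_i)\in N(\ox;\Omega).
$$
If $\Omega=X$, the nearest points are unique.
\end{Corollary}
\pf Combine Theorem~\ref{main} with Proposition~\ref{cn}. If $\Omega=X$, the displayed sum vanishes. Varying one $\omega_i$ shows that a single unit functional norms all the vectors of $\ox-\Pi_i(\ox)$. They have equal norms, so they coincide by strict convexity. \h

\begin{Example}{\bf (comparison with the earlier condition and assumption).} {\rm Let $X=\Omega=\R$, $\Omega_1=\{-1,1\}$ and $\Omega_2=\{2\}$ in \eqref{D}. The point $0$ satisfies \eqref{old}, while \eqref{new} with $\omega_1=1$ shows that it is not a local solution.

Next let $X=\Omega=\ell^2$ with orthonormal basis $e_0,e_1,\ldots$, and take the closed sets
$$
\Omega_1=\{e_0\}\cup\big\{e_0+4^{-j}\big(e_1+\tfrac14(1+\tfrac1k)e_k\big)\;\big|\;j\ge1,\ k\ge2\big\},\qquad\Omega_2=\{-e_0\}.
$$
The $e_0$-coordinate shows that $D\ge2=D(0)$, so Theorem~\ref{main}(ii) applies at $0$. The squared distance from $4^{-j}e_1$ to $\Omega_1$ equals $1+16^{-j-1}$ and is not attained. Hence $T_1$ is not well posed at $0$.}
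\end{Example}

For generic positions of the targets, neither smoothness of the dynamics nor compact normals are needed. The proof applies the argument of Borwein and Fitzpatrick \cite{bf} for Lau's theorem to localized value functions.

\begin{Theorem}\label{gen}{\bf (arbitrary constraints and generic targets).} Let $X$ be separable and reflexive, and let $F$ be Kadec--Klee. Given $\Omega,\Omega_1,\ldots,\Omega_n$, there is a dense $G_\dd$ set $G\subset X^n$ with the following property. If $a\in G$ and $\ox$ is any local optimal solution to \eqref{H} with the targets $\Omega_i+a_i$, then these targets are approximatively compact at $\ox$, and \eqref{new} and \eqref{old} hold for them.
\end{Theorem}
\pf Fix a countable base of open sets of $X$ and a member $U$ of it that meets $\Omega$. Put
$$
S:=\{(x-w_1,\ldots,x-w_n)\mid x\in\Omega\cap U,\ w_i\in\Omega_i\},
$$
and consider the Lipschitz functions $P(y):=\sum_ip(y_i)$ and $V(a):=\inf_{s\in S}P(s-a)$ on $X^n$. Let $G_U$ consist of those $a$ for which every minimizing sequence in the definition of $V(a)$ has a subsequence converging in $X^n$. It is the intersection over $m\ge1$ of the open sets
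$$
\big\{a\;\big|\;\chi\{s\in S\mid P(s-a)\le V(a)+\ve\}<1/m\mbox{ for some }\ve>0\big\}.
$$
To see that $G_U$ is dense, it suffices to show that $a\in G_U$ whenever there is $\xi\in\widehat\partial V(a)$.

Let $s_k$ be a minimizing sequence. We may assume that $y_k:=s_k-a\to y$ weakly. From $V(a-\tau y)\le V(a)+\tau P(y)$ for $\tau>0$ we get $-\la\xi,y\ra\le P(y)$. Since $\{y_k\}$ is bounded, for every $\eta>0$ there is $\tau\in(0,1)$ such that
$$
\tau\la\xi,y_k\ra-\tau\eta\le V(a+\tau y_k)-V(a)\le(1-\tau)P(y_k)-V(a)\quad\mbox{for all }k.
$$
Letting $k\to\infty$, dividing by $\tau$, and letting $\eta\downarrow0$ gives $V(a)\le-\la\xi,y\ra$. Thus $\lim P(y_k)\le P(y)$. Each summand of $P$ is weakly lower semicontinuous, so $p(y_{ki})\to p(y_i)$ for every $i$. The Kadec--Klee property gives $y_k\to y$ in norm.

By Baire's theorem, $G:=\bigcap_UG_U$ is a dense $G_\dd$ set. Given $a\in G$ and a local solution $\ox$, choose $U\ni\ox$ such that $\ox$ is optimal on $\Omega\cap U$. If $w_{ik}+a_i$ are minimizing sequences for the translated targets at $\ox$, then $(\ox-w_{1k},\ldots,\ox-w_{nk})$ is minimizing for $V(a)$. It therefore has a convergent subsequence. Theorem~\ref{main}(i) finishes the proof. \h

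\section{Characterizations of Admissible Constraints and Spaces}

We now examine the assumptions of Theorem~\ref{main}(ii) for the distance version \eqref{D}. Several targets below are built by slightly stretching a noncompact sequence, a classical way to destroy nearest points; cf.\ \cite{bf,kon}. We begin with the constraint.

\begin{Theorem}\label{con}{\bf (constraints for which well-posedness can be dropped).} Fix $\ox\in\Omega$ and $n\ge2$. Suppose either that $X$ is a Hilbert space, or that $X$ is nearly uniformly smooth and Kadec--Klee and $\Omega$ is convex. The following are equivalent:

{\bf (a)} Every bounded sequence $\{y_k\}$ with $\|y_k-\ox\|-d(y_k;\Omega)\to0$ has a convergent subsequence.

{\bf (b)} Whenever $\ox$ locally solves \eqref{D} for $n$ targets not containing $\ox$, all of them are approximatively compact at $\ox$.

{\bf (c)} Whenever $\ox$ locally solves \eqref{D} for $n$ targets not containing $\ox$, inclusion \eqref{old} holds.

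\noindent For convex $\Omega$ they hold if and only if $\Omega$ has compact normals at $\ox$.
\end{Theorem}
\pf Assume that $\ox=0$. Theorem~\ref{main}(i) gives (b)$\Rightarrow$(c).

{\em (c)$\Rightarrow$(a).} Suppose that $\{y_k\}$ is bounded, has no convergent subsequence, and satisfies $\dd_k:=\|y_k\|-d(y_k;\Omega)\to0$. We may assume that $\|y_k\|\to2t>0$ and that $t+\dd_k+1/k\le\|y_k\|$ for all the indices retained. Let $w_k$ be the point of the segment $[0,y_k]$ with norm $t+\dd_k+1/k$. Then
$$
d(w_k;\Omega)\ge d(y_k;\Omega)-(\|y_k\|-\|w_k\|)=t+1/k.
$$
Since $w_k-y_k/2\to0$, the sequence $\{w_k\}$ has no convergent subsequence, so its range $Q$ is closed. We have $d(x;Q)\ge t=d(0;Q)$ on $\Omega$, and $d(0;Q)$ is not attained. Thus (c) fails for $\Omega_1=\cdots=\Omega_n=Q$.

{\em (a)$\Rightarrow$(b) for convex $\Omega$.} By Theorem~\ref{main}(ii) it suffices to show that $\Omega$ has compact normals at $0$; this also proves the last assertion. Otherwise, after normalization, there are $x_k\in\Omega$ with $x_k\to0$ and unit functionals $f_k\in\hN(x_k;\Omega)$ with no convergent subsequence. By reflexivity choose unit vectors $u_k$ with $f_k(u_k)=1$. Convexity gives $d(x_k+u_k;\Omega)=1$, while $\|x_k+u_k\|\to1$. By (a), $u_k\to u$ along a subsequence, and then $f_k(u)\to1$. Since $\kappa^*(\dd)\to0$, the sequence $\{f_k\}$ has a convergent subsequence, a contradiction.

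{\em (a)$\Rightarrow$(b) in Hilbert spaces.} Let $0$ minimize $D$ on $\Omega\cap r\B$, and put $t_j:=d(0;\Omega_j)$ and $c:=n/r+\sum_j1/(2t_j)$. Given $w_j\in\Pi_j^\ve(0)$, set $v:=\sum_jw_j/\|w_j\|$. Summing the inequalities
$$
\|x-w_j\|\le\frac{\|x-w_j\|^2+\|w_j\|^2}{2\|w_j\|}\le\|w_j\|-\frac{\la w_j,x\ra}{\|w_j\|}+\frac{\|x\|^2}{2t_j}
$$
and using optimality, we obtain $\la v,x\ra\le c\|x\|^2+n\ve$ on $\Omega\cap r\B$. The same holds for $\|x\|>r$ because $\|v\|\le n\le cr$. For $y:=v/(2c)$ this says that $\|y\|^2-d(y;\Omega)^2\le n\ve/c$. Since $d(y;\Omega)\le\|y\|$, the point $y$ belongs to
$$
Y_\ve:=\big\{y\;\big|\;\|y\|\le n/(2c),\ \|y\|-d(y;\Omega)\le\sqrt{n\ve/c}\big\}.
$$
By (a), $\chi(Y_\ve)\to0$. Fixing $w_j$ for $j\ne i$ shows that $\{w/\|w\|\mid w\in\Pi_i^\ve(0)\}$ lies in a translate of $2cY_\ve$. Its measure of noncompactness therefore tends to zero, which gives (b). \h

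In particular, a closed affine subspace of such a space satisfies (c) if and only if it has finite codimension.

We turn to the space and take $\Omega=X$. Call a family of targets {\em balanced} if $d(0;\Omega_i)=1$ for all $i$ and $0$ minimizes $D$ on $X$. The next lemma converts a noncompact slice of $\B^*$ into vectors from which we build such families.

\begin{Lemma}\label{sl}{\bf (separated vectors from dual slices).} Let $X$ be reflexive and $\|u\|=1$. Let $f_0,f_1,\ldots\in\B^*$ be $\eta$-separated with $f_k(u)\ge1-\dd_k$, where $\dd_k>0$ is nonincreasing. Put $m:=\lceil2/\eta\rceil$ and
$$
\ph(x):=\|x+u\|+\|x-u\|-2\ge0.
$$
Then there are $\frac12$-separated unit vectors $v_0,v_1,\ldots$ and unit functionals $g_k$ such that $g_k(v_k)=1$ and
\begin{equation}\label{g}
2|g_k(x)|\le m\ph(x)+2m\dd_k\quad\mbox{for all }x\in X.
\end{equation}
\end{Lemma}
\pf Since $\dd_k$ is nonincreasing, we may pass to subsequences of the functionals while keeping the numbers $\dd_k$. Assume then that $\{f_k\}$ converges weakly. The functionals $g_k:=(f_k-f_{k+1})/\|f_k-f_{k+1}\|$ tend weakly to zero. They satisfy \eqref{g} because
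$$
\ph(x)\ge f_k(u\pm x)+f_{k+1}(u\mp x)-2\ge\pm(f_k-f_{k+1})(x)-2\dd_k.
$$
Choose unit vectors $v_k$ with $g_k(v_k)=1$, and pass to a subsequence with $|g_k(v_j)|\le\frac12$ for $j<k$. Then $\|v_k-v_j\|\ge g_k(v_k-v_j)\ge\frac12$. \h

\begin{Theorem}\label{sp}{\bf (geometry of the space).}

{\bf (i)} If \eqref{old} holds at $0$ for every finite balanced family, then $X$ is reflexive and both $X$ and $X^*$ are Kadec--Klee.

{\bf (ii)} The space $X$ is nearly uniformly convex and nearly uniformly smooth if and only if, for every $n\ge2$,
\begin{equation}\label{unif}
\lim_{\ve\downarrow0}\,\sup\big\{\chi(\Pi_1^\ve(0))\;\big|\;\Omega_1,\ldots,\Omega_n\mbox{ balanced}\big\}=0.
\end{equation}
\end{Theorem}
\pf In (i), the assumption gives $\Pi_1(0)\ne\emptyset$ for every balanced family. Let $\|f\|=\|u_k\|=1$ and $0<f(u_k)\to1$. If $\{u_k\}$ had no convergent subsequence, then
$$
\Omega_1:=\{(1+1/k)u_k/f(u_k)\mid k\ge1\},\qquad\Omega_2:=\{x\mid f(x)\le-1\}
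$$
would be closed. They would be balanced, since $d(x;\Omega_1)\ge1-f(x)$ and $d(x;\Omega_2)\ge1+f(x)$, and yet $\Pi_1(0)=\emptyset$. So every such sequence has a convergent subsequence. Hence $X$ is Kadec--Klee and every functional attains its norm, which gives reflexivity by James's theorem.

Suppose that $X^*$ is not Kadec--Klee. Then, for some $\eta>0$, an $\eta$-separated sequence of unit functionals $f_k$ converges weakly to a unit functional $f$. Take a unit vector $u$ with $f(u)=1$ and apply Lemma~\ref{sl} with suitable $\dd_k\downarrow0$. Consider the closed set $\Omega_1:=\{(1+2m\dd_k)v_k\mid k\ge0\}$ together with $m$ copies each of $\{u\}$ and $\{-u\}$. By \eqref{g},
$$
\|x-(1+2m\dd_k)v_k\|\ge1+2m\dd_k-g_k(x)\ge1-m\ph(x).
$$
The singletons contribute $2m+m\ph(x)$ to $D(x)$, so $D(x)\ge1+2m=D(0)$. The family is balanced and $\Pi_1(0)=\emptyset$, a contradiction.

In (ii), the ``only if'' part follows from \eqref{quant} with $M=t_j=1$, $I=\emptyset$ and $\nu_X=0$. Conversely, assume \eqref{unif}. For $\|f\|=1$ the sets $\Omega_1=\{f\ge1\}$ and $\Omega_2=\{f\le-1\}$ are balanced, and
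$$
\{u\in\B\mid f(u)\ge1-\dd\}\subset(1-\dd)\,\Pi_1^{\dd/(1-\dd)}(0)\qquad(0<\dd<1).
$$
Normalizing a nonzero functional of $\B^*$ only enlarges its slice, so $\kappa(\dd)\to0$. In particular, every functional attains its norm and $X$ is reflexive.

Suppose that $\kappa^*(\dd)>\eta>0$ for all $\dd>0$, and fix $\dd\in(0,1)$. There are a unit vector $u$ and an $\eta$-separated sequence $f_k\in\B^*$ with $f_k(u)\ge1-\dd$. Apply Lemma~\ref{sl} with $\dd_k\equiv\dd$, and take
$$
\Omega_1:=\{v_0\}\cup\{(1+2m\dd)v_k\mid k\ge1\},\qquad\Omega_2:=\{-v_0\},
$$
together with $m$ copies each of $\{u\}$ and $\{-u\}$. By \eqref{g}, $g_k(x)-g_0(x)\le m\ph(x)+2m\dd$. Estimating the distance to the $k$th point of $\Omega_1$ by means of $g_k$, we get
$$
d(x;\Omega_1)\ge1-g_0(x)-m\ph(x),\qquad d(x;\Omega_2)\ge1+g_0(x).
$$
Thus $D(x)\ge2+2m=D(0)$, and the family is balanced. However, $\chi(\Pi_1^{2m\dd}(0))\ge\frac14$. Since $n=2m+2$ does not depend on $\dd$, this contradicts \eqref{unif}. \h

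The necessary conditions in (i) are not sufficient. Hence near uniform smoothness in Theorem~\ref{main}(ii) cannot be replaced by its pointwise counterpart, reflexivity with a Kadec--Klee dual.

\begin{Example}\label{ex}{\bf (pointwise smoothness conditions do not suffice).} {\rm On $\ell^2$ put $\ve_k:=4^{-k}$ and, for $1\le k<l$,
$$
q_{kl}(x):=(1-2\ve_k)(|x_k|+|x_l|)+\ve_k\|x\|_2,\qquad\|x\|:=\max\Big\{\|x\|_2,\ \sup_{k<l}q_{kl}(x)\Big\}.
$$
This is an equivalent norm. Let $\|x\|_2=1$, and choose $K\ge1$ with $|x_k|\le\frac14$ for $k>K$. Then $q_{kl}(x)\le\frac34$ for $k>K$, and $q_{kl}(x)\le1-\ve_K+|x_l|$ for $k\le K$. The $q_{kl}$ are equi-Lipschitz. Hence near any nonzero point the norm is the maximum of $\|\cdot\|_2$ and finitely many $q_{kl}$.

If $x^j\to x\ne0$ weakly and $\|x^j\|\to\|x\|$, a term attaining the maximum at $x$ shows that $\limsup\|x^j\|_2\le\|x\|_2$. So $X$ is Kadec--Klee. If $f_j\in\B^*$ and $f_j(x)\to1=\|x\|$, the Br\o ndsted--Rockafellar theorem gives $x^j\to x$ and $h_j\in\partial\|\cdot\|(x^j)$ with $\|f_j-h_j\|\to0$. By the maximum rule, $h_j=a_j+c_jx^j/\|x^j\|_2$, where $c_j\in[0,1]$ and $\{a_j\}$ is bounded in a finite-dimensional subspace. Thus $\{f_j\}$ is relatively compact, and $X^*$ is Kadec--Klee.

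Now put $\lambda_k:=2/(1-2\ve_k)-1$, so that $\lambda_k>1$ and $\lambda_k\to1$, and let
$$
\Omega_1:=\{\lambda_ke_k\mid k\mbox{ odd}\},\qquad\Omega_2:=\{-\lambda_ke_k\mid k\mbox{ even}\}.
$$
We have $\|e_k\|=1$ and $\|\lambda_ke_k+\lambda_le_l\|\ge(1-2\ve_k)(\lambda_k+1)=2$ for $k<l$. Therefore $D\ge2=D(0)$, while $0$ has no nearest point in either target.}
\end{Example}

\begin{Remark}{\bf (the Asplund assumption and a remaining question).} {\rm

{\bf (i)} Theorem~\ref{main}(i) extends to no other Banach space. By the construction of Fabian and Mordukhovich \cite{fm}, a non-Asplund space can be written as $Y\times\R$ with an equivalent norm $|\cdot|$ on $Y$ such that $\Omega:=\{(y,t)\mid t\ge-|y|\}$ has $N(0;\Omega)=\{0\}$; see also \cite[Section~2.2]{mor}. Take $F:=\{(y,t)\mid|y|+|t|\le1\}$ and $\Omega_1=\Omega_2:=\{(0,-1)\}$. Then $0$ solves \eqref{H}. Every element of $A_i(0)$ has last coordinate $1$, so \eqref{old} fails.

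{\bf (ii)} Theorem~\ref{sp}(ii) characterizes the spaces with the uniform property \eqref{unif}. For the mere existence of projections at unconstrained solutions outside the targets, Theorem~\ref{main}(ii) gives a sufficient condition and Theorem~\ref{sp}(i) a necessary one. We do not have an exact geometric description of this class of spaces.}
\end{Remark}

\end{document}
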